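# An Exchange Argument for Group LASSO Source Localization of Forced Oscillations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the location recovery theorem of Anguluri, Sankar, and Kosut for the group LASSO with an unpenalized initial state. Replacing the inputs at inactive locations by their least-squares fit on the active model strictly lowers the objective. This comparison yields uniqueness and the absence of false inclusions without subgradients, KKT equations, or a dual certificate. The tuning parameter and signal threshold are those of the original theorem, and the bound on the failure probability improves by the factor $e^{-N/2}/2$, where $N$ is the horizon. One correction is necessary: the incoherence assumption printed in the original differs from the one its proof uses, and for general matrices the printed statement is false. We prove the theorem under the assumption that the original proof uses, and show that its constant cannot be relaxed.**

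***Index Terms*—Group LASSO, support recovery, mutual incoherence, forced oscillations.**

## I. Introduction

Anguluri, Sankar, and Kosut [1] locate the sources of forced oscillations with a group LASSO. Their main result [1, Theorem IV.2] asserts that, with high probability, the estimate is unique, selects no inactive source, and selects every sufficiently strong active source. A later version of their work is [2].

Related work falls into four groups:

- *Primal-dual witness.* The proofs in [1], [2] follow Wainwright [3]; see also [4], [5]. One solves a restricted problem, solves the KKT equations for a dual vector, and checks strict dual feasibility. A further lemma turns this into uniqueness. A group LASSO theorem of the same type as ours is [6, Theorem 4.1].
- *Elimination in the KKT equations.* The shortest earlier route known to us is that of van de Geer and Bühlmann [7, Lemmas 6.1 and 6.2], presented there for the noiseless LASSO. It partitions the subgradient equations, eliminates the active variables, and uses the nonnegativity of a Schur complement.
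- *Perturbation.* Tropp [8, Lemma 6] characterizes the restricted minimizer by a subgradient and then shows that perturbing it off the support increases the objective.
- *Noiseless recovery.* For equality-constrained problems, Tropp [9] and Eldar, Kuppinger, and Bölcskei [10] apply the pseudoinverse of the active columns to a competing representation and compare norms. Our argument borrows this idea.

This paper makes three contributions.

1) We carry the substitution of [9], [10] over to the noisy penalized problem. The result is inequality (10), which holds at *every* point, so nothing about the minimizer has to be characterized first. It follows from expanding one square and applying the triangle and Cauchy–Schwarz inequalities. It replaces the KKT system, the block elimination, the dual vector, and the uniqueness lemma. We have not found this argument in the literature, although it may be viewed as a finite-difference counterpart of the identity in [7, Lemma 6.1].
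2) We complete the proof with two standard steps, a one-sided derivative and a chi-square tail bound, both proved here. The Gaussian concentration theorem and Sudakov–Fernique comparison used in [1] are not needed.
3) We show that the printed incoherence assumption of [1] must be corrected, and that the constant in the corrected assumption is sharp.

Section II fixes the model, Section III states the theorems, and Section IV gives the counterexample. The theorems are proved in the Appendix, which does not depend on Section IV.

## II. Problem Setup and Preliminaries

### A. Measurement Model

Stacking the outputs of a linear system with $m$ possible sources over a horizon $N$ gives

$$\mathbf y=\mathbf O\mathbf x_0^*+\sum_{j=1}^m\mathbf J_j\mathbf u_j^*+\mathbf v,\qquad \mathbf v\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$

with $\sigma>0$, initial state $\mathbf x_0^*\in\mathbb R^n$, and inputs $\mathbf u_j^*\in\mathbb R^N$. Write $S(\mathbf u)=\{j:\mathbf u_j\ne\mathbf 0\}$, $S=S(\mathbf u^*)$, and $m_0=|S|$, where $1\le m_0<m$. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

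We let $\mathbf O$ and $\mathbf J_j$ be arbitrary deterministic matrices. The proof in [1] also uses no further structure, and this generality is needed for the theorem to have content. Indeed, the record in [1] starts at time 1 and the state matrix $\mathbf A$ is invertible. The first column of $\mathbf J_j$ is then $\mathbf O\mathbf A^{-1}\mathbf b_j$, where $\mathbf b_j$ is column $j$ of the input matrix, so assumption (A2) below cannot hold. Recording the output at time 0 as well removes this automatic dependence, and (1) covers that case.

### B. The Group LASSO Estimator

The estimate $(\widehat{\mathbf x}_0,\widehat{\mathbf u})$ minimizes

$$\frac1{2T}\Big\|\mathbf y-\mathbf O\mathbf x_0-\sum_{j=1}^m\mathbf J_j\mathbf u_j\Big\|^2+\lambda_T\sum_{j=1}^m\|\mathbf u_j\|.\tag{2}$$

In [1], $T=Nm$. Our results hold for any $T>0$.

Let $\mathbf M_S=[\mathbf O\ \ \mathbf J_S]$, where $\mathbf J_S$ collects the blocks $\mathbf J_j$ with $j\in S$. For $j\in S$, let $\boldsymbol\Gamma_j$ be the matrix that extracts $\mathbf u_j$ from $(\mathbf x_0,\mathbf u_S)$. When $\mathbf M_S$ has full column rank, put $\mathbf M_S^+=(\mathbf M_S^{\mathsf T}\mathbf M_S)^{-1}\mathbf M_S^{\mathsf T}$ and

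$$f(\mathbf M_S)=\max_{j\in S}\sum_{l\in S}\big\|\boldsymbol\Gamma_j(\mathbf M_S^{\mathsf T}\mathbf M_S)^{-1}\boldsymbol\Gamma_l^{\mathsf T}\big\|.$$

## III. Initial State and Input Recovery: Location and Estimation Guarantees

**Assumption III.1.** ***(Normalization, identifiability, and incoherence)***

*(A1) $\|\mathbf J_j\|\le C\sqrt T$ for all $j$.*

*(A2) The least eigenvalue of $\mathbf M_S^{\mathsf T}\mathbf M_S/T$ is at least $c_{\min}>0$.*

*(A3) For some $\alpha\in(0,1)$,*

$$\rho:=\max_{j\in S^c}\ \max_{\|\mathbf w\|\le1}\ \sum_{l\in S}\|\boldsymbol\Gamma_l\mathbf M_S^+\mathbf J_j\mathbf w\|\le\alpha.\tag{3}$$

Conditions (A1) and (A2) are those of [1], except that we need no bound on $\|\mathbf O\|$. To compare (A3) with [1], maximize $\sum_l\mathbf z_l^{\mathsf T}\boldsymbol\Gamma_l\mathbf M_S^+\mathbf J_j\mathbf w$ over $\|\mathbf w\|\le1$ and $\|\mathbf z_l\|\le1$ in either order. This gives

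$$\rho=\max_{j\in S^c}\ \max_{\|\mathbf z_l\|\le1,\ l\in S}\left\|\mathbf J_j^{\mathsf T}\mathbf M_S(\mathbf M_S^{\mathsf T}\mathbf M_S)^{-1}\begin{bmatrix}\mathbf 0\\ \mathbf z_S\end{bmatrix}\right\|.$$

Thus (A3) is the bound that [1] invokes after its equation (16), for a dual vector known only to satisfy $\|\mathbf z_l\|\le1$. It is the uniform irrepresentable condition of [6], [7], with an unpenalized block. The assumption *printed* in [1] is instead

$$\mu:=\max_{j\in S^c}\|\mathbf M_S^+\mathbf J_j\|\le1-\alpha,\tag{4}$$

which does not suffice (Proposition IV.1).

By Cauchy–Schwarz, $\rho\le\sqrt{m_0}\,\mu$. Hence (A3) follows from the condition $\mu\le\alpha/m_0$ that the authors adopt in [2]. It also follows from (4) whenever $\alpha\ge\sqrt{m_0}/(1+\sqrt{m_0})$.

**Theorem III.2.** ***(Location recovery)*** *Let the model (1) satisfy (A1)–(A3), let*

$$\lambda_T\ge\frac{2C\sigma}{1-\alpha}\left(\sqrt{\frac NT}+\sqrt{\frac{\log(m-m_0)}T}\right),\tag{5}$$

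*and set*

$$g(\lambda_T)=\frac{2\sigma}{\sqrt{c_{\min}}}\left(\sqrt{\frac NT}+\sqrt{\frac{\log m_0}T}\right)+f(\mathbf M_S)\lambda_TT.\tag{6}$$

*With probability at least $1-e^{-N/2}\frac{m}{m_0(m-m_0)}$, both of the following hold.*

1) *(No false inclusion) The objective (2) has exactly one minimizer, and $S(\widehat{\mathbf u})\subseteq S$.*
2) *(No false exclusion) $\|\widehat{\mathbf u}_j-\mathbf u_j^*\|<g(\lambda_T)$ for every $j\in S$. In particular, if $\min_{j\in S}\|\mathbf u_j^*\|\ge g(\lambda_T)$, then $S(\widehat{\mathbf u})=S$.*

The thresholds (5) and (6) are those of [1, Theorem IV.2], whose probability bound has $2$ in place of $e^{-N/2}$.

**Theorem III.3.** ***($\ell_2$-error bound)*** *Assume (A1)–(A3) and (5), and let $t\ge0$. With probability at least $1-e^{-N/2}/(m-m_0)-e^{-t^2/2}$,*

$$\left\|\begin{bmatrix}\widehat{\mathbf x}_0-\mathbf x_0^*\\ \widehat{\mathbf u}-\mathbf u^*\end{bmatrix}\right\|\le\frac{\sigma(\sqrt{n+Nm_0}+t)}{\sqrt{Tc_{\min}}}+\frac{\lambda_T\sqrt{m_0}}{c_{\min}}.\tag{7}$$

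Taking $t=\sqrt{2\log(m_0+1)}$ gives the bound of [1, Theorem IV.3] whenever $n\le(3m_0+4)N$. This includes the case $n\le N$, which is implicit in [1], where $\mathbf x_0$ is treated as one more block of length $N$.

## IV. Initial State and Input Recovery: Sharpness of the Incoherence Condition

The next result shows that the printed statement fails for general matrices. It also shows that the bound $\alpha$ in (3) cannot be replaced by any larger number, even if (4) is assumed as well.

**Proposition IV.1.** ***(Counterexample)*** *Let $\alpha\in(0,1)$ and $\theta>\alpha$. There is a model (1) with $\rho=\theta$ that satisfies (A1), (A2), (4), (5), and $\min_{j\in S}\|\mathbf u_j^*\|\ge g(\lambda_T)$, for which*

$$\mathbb P\big[\text{no minimizer of (2) has }S(\widehat{\mathbf u})\subseteq S\big]>\frac{2m}{m_0(m-m_0)}.$$

*Proof.* For a large integer $k$, take $N=n=\sigma=1$, $T=m=2k+1$, and $S=\{1,\dots,k\}$. The right side above is then less than $4/k$. In the standard basis of $\mathbb R^T$, let $\mathbf O=\sqrt T\mathbf e_T$, $\mathbf J_l=\sqrt T\mathbf e_l$ for $l\le k$, $\mathbf J_m=\mathbf 0$, and

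$$\mathbf J_j=\sqrt T\Big(\frac\theta k\sum_{l\le k}\mathbf e_l+\sqrt{1-\theta^2/k}\;\mathbf e_j\Big),\qquad k<j\le2k.$$

Then $C=c_{\min}=1$, $\rho=\theta$, and $\mu=\theta/\sqrt k$, so (4) holds for large $k$.

Take equality in (5), so that $\ell:=\lambda_T\sqrt T=2(1+\sqrt{\log k})/(1-\alpha)$. Choose the active inputs larger than $g(\lambda_T)$, and so large that the event $E=\{y_l>\ell\text{ for all }l\le k\}$ has probability at least $1/2$.

Among points supported in $S$, the objective separates by coordinates and has a unique minimizer. On $E$, the residual there equals $\ell$ in each coordinate $l\le k$, and $v_j$ in each coordinate $k<j\le2k$. For such $j$, the right derivative of (2) in $u_j$ at that point is

$$T^{-1/2}\Big[(1-\theta)\ell-\sqrt{1-\theta^2/k}\;v_j\Big].$$

So on $E$, no minimizer of (2) is supported in $S$ once one of these $v_j$ exceeds $t_k:=(1-\theta)\ell/\sqrt{1-\theta^2/k}$.

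Let $p_k=\mathbb P[v_j>t_k]$. If $\theta\ge1$, then $p_k\ge1/2$. If $\theta<1$, put $\kappa=(1-\theta)/(1-\alpha)<1$. Then $t_k=(2\kappa+o(1))\sqrt{\log k}$, and

$$p_k\ge(2\pi)^{-1/2}e^{-(t_k+1)^2/2}=k^{-2\kappa^2+o(1)}.$$

In both cases $k^2p_k\to\infty$. By independence, the probability in question is at least $\frac12(1-e^{-kp_k})\ge\frac14\min\{1,kp_k\}$, which exceeds $4/k$ for large $k$. □

## V. Appendix

*Additional Notation:* Put $\mathbf M=\mathbf M_S$, $\mathbf G=\mathbf M^{\mathsf T}\mathbf M$, and $\tau=T\lambda_T$. Let $\mathbf Q=\mathbf I-\mathbf M\mathbf M^+$, the orthogonal projector that annihilates the range of $\mathbf M$. By (A2), $\|\mathbf M^+\|^2=\|\mathbf G^{-1}\|\le1/(Tc_{\min})$.

Split the variables into $\boldsymbol\beta=(\mathbf x_0,\mathbf u_S)$ and $\mathbf w=\mathbf u_{S^c}$, so that $\mathbf y=\mathbf M\boldsymbol\beta^*+\mathbf v$. With the seminorm $\mathcal R(\boldsymbol\beta)=\sum_{l\in S}\|\boldsymbol\Gamma_l\boldsymbol\beta\|$, the objective (2) multiplied by $T$ is

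$$F(\boldsymbol\beta,\mathbf w)=\frac12\Big\|\mathbf y-\mathbf M\boldsymbol\beta-\sum_{j\in S^c}\mathbf J_j\mathbf w_j\Big\|^2+\tau\mathcal R(\boldsymbol\beta)+\tau\sum_{j\in S^c}\|\mathbf w_j\|.$$

*Proof of Theorem III.2.* Apply Lemma V.1 below to the matrices $\mathbf J_j^{\mathsf T}\mathbf Q$ with $b=C\sqrt T$, and to the matrices $\boldsymbol\Gamma_j\mathbf M^+$ with $b=(Tc_{\min})^{-1/2}$. By (5) and (6), the events

$$\|\mathbf J_j^{\mathsf T}\mathbf Q\mathbf v\|<(1-\alpha)\tau\quad\text{for all }j\in S^c,\tag{8}$$

$$\|\boldsymbol\Gamma_j\mathbf M^+\mathbf v\|<g(\lambda_T)-\tau f(\mathbf M)\quad\text{for all }j\in S\tag{9}$$

fail with probability at most $e^{-N/2}/(m-m_0)$ and $e^{-N/2}/m_0$, respectively. These sum to the stated failure probability. Assume that both events hold.

*Part 1:* Given any point $(\boldsymbol\beta,\mathbf w)$, exchange its inactive inputs for their least-squares fit on the active model. That is, set

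$$\mathbf h=\sum_{j\in S^c}\mathbf J_j\mathbf w_j,\qquad\boldsymbol\beta'=\boldsymbol\beta+\mathbf M^+\mathbf h,\qquad\mathbf r=\mathbf y-\mathbf M\boldsymbol\beta'.$$

The residual at $(\boldsymbol\beta',\mathbf 0)$ is $\mathbf r$, the residual at $(\boldsymbol\beta,\mathbf w)$ is $\mathbf r-\mathbf Q\mathbf h$, and $\mathbf Q\mathbf r=\mathbf Q\mathbf v$. Expanding the square gives the first inequality below. The triangle inequality and (A3) give the second:

$$\tfrac12\|\mathbf r-\mathbf Q\mathbf h\|^2\ge\tfrac12\|\mathbf r\|^2-\mathbf h^{\mathsf T}\mathbf Q\mathbf v,\qquad \mathcal R(\boldsymbol\beta)\ge\mathcal R(\boldsymbol\beta')-\alpha\sum_{j\in S^c}\|\mathbf w_j\|.$$

Therefore, by Cauchy–Schwarz,

$$F(\boldsymbol\beta,\mathbf w)-F(\boldsymbol\beta',\mathbf 0)\ \ge\ \sum_{j\in S^c}\Big[(1-\alpha)\tau-\|\mathbf J_j^{\mathsf T}\mathbf Q\mathbf v\|\Big]\|\mathbf w_j\|.\tag{10}$$

By (8), the right side is positive unless $\mathbf w=\mathbf 0$. By (A2), $F(\cdot,\mathbf 0)$ is strictly convex and coercive, so it has a unique minimizer $\widehat{\boldsymbol\beta}$. Hence $(\widehat{\boldsymbol\beta},\mathbf 0)$ is the unique minimizer of $F$.

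*Part 2:* Let $\boldsymbol\delta=\widehat{\boldsymbol\beta}-\boldsymbol\beta^*-\mathbf M^+\mathbf v$, so that $\mathbf G\boldsymbol\delta=\mathbf M^{\mathsf T}(\mathbf M\widehat{\boldsymbol\beta}-\mathbf y)$. For any vector $\mathbf d$ and any $s>0$,

$$0\le F(\widehat{\boldsymbol\beta}-s\mathbf d,\mathbf 0)-F(\widehat{\boldsymbol\beta},\mathbf 0)\le-s\,\mathbf d^{\mathsf T}\mathbf G\boldsymbol\delta+\tfrac{s^2}2\|\mathbf M\mathbf d\|^2+s\tau\mathcal R(\mathbf d).$$

Dividing by $s$ and letting $s\to0$ gives

$$\mathbf d^{\mathsf T}\mathbf G\boldsymbol\delta\le\tau\mathcal R(\mathbf d).\tag{11}$$

For $j\in S$, take $\mathbf d=\mathbf G^{-1}\boldsymbol\Gamma_j^{\mathsf T}\boldsymbol\Gamma_j\boldsymbol\delta$. Since transposition preserves the spectral norm,

$$\|\boldsymbol\Gamma_j\boldsymbol\delta\|^2\le\tau\sum_{l\in S}\|\boldsymbol\Gamma_l\mathbf G^{-1}\boldsymbol\Gamma_j^{\mathsf T}\|\,\|\boldsymbol\Gamma_j\boldsymbol\delta\|\le\tau f(\mathbf M)\|\boldsymbol\Gamma_j\boldsymbol\delta\|.$$

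So $\|\boldsymbol\Gamma_j\boldsymbol\delta\|\le\tau f(\mathbf M)$, and (9) yields

$$\|\widehat{\mathbf u}_j-\mathbf u_j^*\|\le\|\boldsymbol\Gamma_j\mathbf M^+\mathbf v\|+\|\boldsymbol\Gamma_j\boldsymbol\delta\|<g(\lambda_T).$$

If $\|\mathbf u_j^*\|\ge g(\lambda_T)$, this forces $\widehat{\mathbf u}_j\ne\mathbf 0$. □

*Proof of Theorem III.3.* On the event (8), Part 1 shows that the left side of (7) equals $\|\mathbf M^+\mathbf v+\boldsymbol\delta\|$. Taking $\mathbf d=\boldsymbol\delta$ in (11) gives $Tc_{\min}\|\boldsymbol\delta\|^2\le\tau\sqrt{m_0}\,\|\boldsymbol\delta\|$, so $\|\boldsymbol\delta\|\le\lambda_T\sqrt{m_0}/c_{\min}$. Lemma V.1 with $\mathbf L=\mathbf M^+$ and $q=n+Nm_0$ bounds $\|\mathbf M^+\mathbf v\|$ by the first term of (7), except with probability at most $e^{-t^2/2}$. □

The remaining lemma is the classical chi-square tail bound (see, e.g., [11]). Its proof is Chernoff's argument written as a change of variables.

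**Lemma V.1.** ***(Gaussian tail)*** *Let $\mathbf L$ have $q$ rows and $\|\mathbf L\|\le b$, where $b>0$. For $t\ge0$,*

$$\mathbb P\big[\|\mathbf L\mathbf v\|\ge\sigma b(\sqrt q+t)\big]\le e^{-t^2/2}.$$

*Consequently, for $K$ such matrices with $q=N$,*

$$\mathbb P\Big[\max_{i\le K}\|\mathbf L_i\mathbf v\|\ge2\sigma b\big(\sqrt N+\sqrt{\log K}\big)\Big]\le e^{-N/2}/K.$$

*Proof.* Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_q)$, with density $\varphi$. The vector $\mathbf L\mathbf v$ has the law of $\sigma(\mathbf L\mathbf L^{\mathsf T})^{1/2}\boldsymbol\xi$, whose norm is at most $\sigma b\|\boldsymbol\xi\|$. Put $a=1+t/\sqrt q$. Substituting $\boldsymbol\xi=a\mathbf z$ and then using $a\le e^{a-1}$,

$$\begin{aligned}\mathbb P\big[\|\boldsymbol\xi\|\ge a\sqrt q\big]&=a^q\int_{\|\mathbf z\|\ge\sqrt q}e^{-(a^2-1)\|\mathbf z\|^2/2}\varphi(\mathbf z)\,d\mathbf z\\&\le a^qe^{-(a^2-1)q/2}\le e^{-q(a-1)^2/2}=e^{-t^2/2}.\end{aligned}$$

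For the second claim take $t=\sqrt N+2\sqrt{\log K}$, so that $e^{-t^2/2}\le e^{-N/2}/K^2$, and sum over the $K$ matrices. □
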